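\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}

\title{Adaptive Observers with Finitely Many Model Copies:\\
Worst-Case Settling Time, up to Logarithms,\\ for a Class of Systems Nonlinear in the Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to reconstruct the parameters of a single-output system in observer form. The system has $m$ linear and $p$ nonlinear parameters in a known box. It is subject to a bounded perturbation and to white noise of known intensity $\sigma\ge0$ entering in innovation form. We construct a hybrid observer of fixed order and, under nonlinear persistency of excitation, bound the time it takes to approach the set of indistinguishable parameters. Suppose that the model has smoothness $s$ in the nonlinear parameters and that excitation grows at least as the $a$-th power of the distance to this set. Then any accuracy $\eps$ above the floor caused by the perturbation is reached, with high probability, in time
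\[
\eps^{-p(a/s-1)_+}\,(1+\sigma^2\eps^{-2a})
\]
up to a factor $O(\ln^4(1/\eps))$. The observer does not know $a$ or the size of the perturbation. If $a$ is an integer or $a>s$, the displayed time is necessary in the worst case, up to a constant, for every estimator that runs a bounded number of model copies and retunes them at integer times. The exponents do not depend on $m$.
\end{abstract}

\section{Introduction}

This paper is about observers that recover both the state and the parameters of a nonlinear system from its output. When the unknown parameters enter linearly, the classical designs \cite{BG,MT} solve this problem under persistency of excitation. Parameters that enter nonlinearly can be treated in a similar way if the parametrization is invertible or monotone \cite{GSJ,Ort}.

Without such structure one has to search. Tyukin, Steur, Nijmeijer and van Leeuwen \cite{TSNL} coupled a classical observer for the linear parameters $\theta\in\R^m$ with a slow search for the nonlinear parameters $\lambda\in\R^p$. Their main theorem assumes two excitation conditions, a small search gain, and a dead zone chosen from a bound on the perturbation. It states that the estimates approach a neighborhood of the set of indistinguishable parameters. It does not say how long this takes. The authors observe in simulations that the time is sensitive to $p$ and much less so to $m$, and they ask how different parametrizations of one model should be compared.

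Later work added parametric constraints \cite{TRN} or replaced the search by a supervised bank of observers \cite{CNPK,CPKN,Mei}, which reaches a prescribed margin if the sampling of parameters is sufficiently fine. For random noise, nonlinear least squares has been analyzed in \cite{Sko,Li}; it reuses the whole record. Gerber and Heine \cite{GH} obtained the rate $t^{-1/2}$, up to logarithms, with constant memory and a multimodal likelihood. Their data are independent and identically distributed, and their model is identifiable and regular. To our knowledge, the optimal settling time for the systems of \cite{TSNL} has not been determined, with or without noise.

Here we determine it, up to logarithms, for estimators that run finitely many model copies and retune them at integer times. Theorem~\ref{thm:upper} gives an observer of fixed order and an explicit settling time for any excitation modulus. It implies the two asymptotic estimates of \cite{TSNL} for this observer, with no dead zone and no gain condition. It also admits white noise in innovation form. For smoothness $s$ and a modulus $c_0x^a$, the time is $H_a(\eps)$ up to logarithms, where
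\begin{equation}\label{eq:Ha}
H_a(\eps)=\eps^{-p(a/s-1)_+}\,(1+\sigma^2\eps^{-2a}).
\end{equation}
Theorem~\ref{thm:lower} is the matching worst-case lower bound, for integer $a$ and for all $a>s$. In this sense $m$ never affects the exponent, and $p$ affects it exactly when $a>s$.

Exponents of this type are familiar from bandit optimization, where they count the cells in a near-optimal set \cite{KSU,BMSS}; local polynomial models are used there in \cite{WBS}. Those methods sample one fixed objective and keep a growing list of cells. An observer of fixed order cannot keep the list. Moreover, its signals need not be stationary, so fits obtained at different times cannot be compared. We therefore compare candidates only in pairs on a common time window, an idea from hypothesis selection \cite{DL,AFJOS}. The main step is to arrange the comparisons as a match between the two halves of a box. A match takes a linear number of comparisons, needs two counters, and remains valid for unidentifiable models. The filters come from \cite{MT,TSNL}, and the lower bound adapts the change-of-measure argument for bandits \cite{ACFS}.

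Section~\ref{sec:not} fixes the notation and Section~\ref{sec:prob} states the problem. The observer and the theorems are in Section~\ref{sec:main}, and the theorems are proved in Section~\ref{sec:proof}. Sections~\ref{sec:disc}--\ref{sec:concl} contain a discussion, examples and conclusions. Three auxiliary lemmas are proved in the Appendix.

\section{Notation}\label{sec:not}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For parameter vectors, $|\cdot|$ is the maximum norm and $\dist$ is the corresponding distance.
\item $x_+=\max\{x,0\}$, and $e_1=\col(1,0,\dots,0)$ has the dimension required by the context.
\item For an interval $I$ of length $|I|$, $\rms_I(v)=(|I|^{-1}\int_Iv^2\,d\tau)^{1/2}$.
\item $\mathcal K_\infty$ is the class of increasing homeomorphisms of $[0,\infty)$.
\item $\partial^\alpha$ is the partial derivative in $\lambda$ with multi-index $\alpha$, and $|\alpha|_1$ is its order.
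\item $C,C_1,C_2$ are positive constants depending only on the data $B,p,m,s$ introduced below. The value of $C$ may change from line to line.
\end{itemize}

\section{Preliminaries and problem formulation}\label{sec:prob}

\subsection{Systems considered}

Consider, for $t\ge0$, the forward-complete system
\begin{equation}\label{eq:plant}
\begin{split}
dx&=\big(Ax+f(t,\vt^*)+\xi(t)\big)\,dt+\sigma B\,dW,\qquad y=x_1,\\
f(t,\vt)&=\Psi(t,\lambda,y(t),u(t))\,\theta+g(t,\lambda,y(t),u(t)).
\end{split}
\end{equation}
Here $x\in\R^n$, $\vt=(\lambda,\theta)\in\R^p\times\R^m$, $p\ge1$ and $d=p+m$. The true value $\vt^*$ lies in a known box, which we rescale to $\Omega=[0,1]^d$. The known matrix $A$ has an arbitrary first column, ones on the superdiagonal and zeros elsewhere. The known vector $B=\col(1,b)$, $b\in\R^{n-1}$, is such that $z^{n-1}+b_1z^{n-2}+\dots+b_{n-1}$ is Hurwitz.

The process $W$ is a scalar Wiener process for a filtration to which $x$, $u$ and $\xi$ are adapted. The signals $u$ and $\xi$ are continuous, and $\|\xi(t)\|\le\Delta$. Feedback is allowed. We fix an integer $s\ge1$ and suppose that $\Psi$, $g$ and their derivatives in $\lambda$ up to order $s-1$ are continuous. The systems in the main theorem of \cite{TSNL} correspond to $\sigma=0$ and $\Psi=B\varphi^T$.

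Let $G=(-b\ \ I_{n-1})$. Let $\Lambda$ be the square matrix of order $n-1$ with first column $-b$, ones on the superdiagonal and zeros elsewhere. It is Hurwitz, so $\|e^{\Lambda t}\|\le Ce^{-\mu t}$ for some $\mu>0$. For a signal $F$ with $n$ rows put
\begin{equation}\label{eq:filter}
\F[F](t)=e_1^TF(t)+\int_0^te_1^Te^{\Lambda(t-\tau)}GF(\tau)\,d\tau .
\end{equation}
If $n=1$, all terms containing $\Lambda$ are zero and we take $\mu=1$. Define
\[
h(\cdot,\vt)=\F[f(\cdot,\vt)],\qquad \eta(t,\vt)=h(t,\vt)-h(t,\vt^*),
\]
\[
\E=\{\vt\in\Omega:\ \text{there is } v\in\R^{n-1} \text{ with } \eta(t,\vt)=e_1^Te^{\Lambda t}v\ \text{ for all } t\ge0\}.
\]
Since $GB=0$, for the systems of \cite{TSNL} the function $\eta$ is, up to sign, the one used there, and $\E$ is their set of indistinguishable parameters intersected with $\Omega$. Always $\vt^*\in\E$.

The next two assumptions concern a given trajectory and a given time $t\ge1$.

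\begin{assumption}[smoothness $s$]\label{as:smooth}
There is $K\ge\max\{1,\|x(0)\|\}$ such that, for $|\alpha|_1\le s-1$, the matrices
$F_\alpha(\tau,\lambda)=\partial^\alpha(\Psi\ \ g)(\tau,\lambda,y(\tau),u(\tau))$ satisfy
\[
\|F_\alpha(\tau,\lambda)\|\le K,\qquad
\|F_\alpha(\tau,\lambda)-F_\alpha(\tau',\lambda')\|\le K\big(|\lambda-\lambda'|+|\tau-\tau'|^{1/3}\big)
\]
for all $\tau,\tau'\in[0,t]$ and $\lambda,\lambda'\in[0,1]^p$.
\end{assumption}

\begin{assumption}[excitation]\label{as:pe}
There are $L>0$ and $\beta\in\mathcal K_\infty$ such that
\[
\rms_I\eta(\cdot,\vt)\ge\beta(\dist(\vt,\E))-Ke^{-\mu t/4}
\]
for all $\vt\in\Omega$ and all intervals $I\subset[t/4,t]$ of length $L$.
\end{assumption}

\begin{lemma}\label{lem:source}
The hypotheses of the main theorem of \cite{TSNL} imply Assumptions~\ref{as:smooth} and~\ref{as:pe} for all large $t$, with $s=1$ and with $K,L,\beta$ independent of $t$. Their uniform excitation condition A1 is not needed for this.
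\end{lemma}

The observer uses the measured signal $Y(t)=y(t)-\int_0^t\F[ABy](\tau)\,d\tau$.

\begin{lemma}\label{lem:red}
We have $dY=(h(\tau,\vt^*)+\zeta(\tau))\,d\tau+\sigma\,dW$, where, under Assumption~\ref{as:smooth},
\[
|\zeta(\tau)|\le C(\Delta+Ke^{-\mu\tau}).
\]
Under the same assumption, $|\eta(\tau,\vt)|\le CKe^{-\mu\tau}$ for all $\vt\in\E$ and $\tau\ge0$.
\end{lemma}

\subsection{Problem formulation}

We seek an observer, of order independent of $t$ and $\eps$, whose output satisfies $\dist(\hat\vt(t),\E)\le\eps$ as early as possible. To speak of optimality we must say how an estimator may use the model.

\begin{definition}
A \emph{$q$-copy estimator} observes $y$ and $u$. At each integer time it chooses at most $q$ values of $\lambda$, using everything it has seen and possibly randomization. During the following unit interval it sees the current values of $\Psi$, $g$ and their derivatives in $\lambda$ at the chosen points. It has no other access to $\Psi$ and $g$. Its memory and its other computations are unrestricted.
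\end{definition}

One copy gives $f$ for all $\theta$ at once. A bank of $q$ observers that use the model only at their assigned parameters, reassigned at integer times, is an estimator of this kind.

\section{Main result}\label{sec:main}

\subsection{Observer definition}

The observer works in epochs $[T,2T)$, where $T=2^k$ and $k\ge2$. Each epoch starts from the box $\Omega$ and shrinks it in rounds $j=0,1,\dots$. In round $j$ put
\begin{equation}\label{eq:sched}
R=R_j=(3/4)^j,\qquad \delta=\frac{R}{8d},\qquad \kappa=k+j,\qquad N=\frac{T}{4d\kappa^4}.
\end{equation}
Rounds are executed as long as $N\ge1$. Among the positive integers $P$ with $P^p\le N$, take the smallest minimizer of
\begin{equation}\label{eq:nu}
\nu(P)=(R/P)^s+\sigma(P^p/N)^{1/2},
\end{equation}
and set $\ell=\lfloor\kappa^2N/P^p\rfloor$. Note that $\ell\ge\kappa^2$.

\emph{Matches.} A round consists of $d$ matches. In the $i$-th match the current box is cut into two equal closed halves along the $i$-th coordinate. Each half is divided into $P^p$ closed cells by cutting each of its $\lambda$-sides into $P$ equal parts. The $\theta$-sides are not subdivided. The cells of each half are listed lexicographically.

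The first remaining cells of the two lists meet in a duel, and the loser is removed from its list. This is repeated until one list is empty. The other half is then enlarged by $\delta$ in every direction and intersected with $\Omega$. The result is the new current box.

\emph{Duels.} A duel occupies a time window of length $2\ell$, whose second half we call $I$. For each of the two cells $Q$, let $\lambda_Q$ be the center of its $\lambda$-projection. The filters \eqref{eq:filter} with inputs $F_\alpha(\cdot,\lambda_Q)$, $|\alpha|_1\le s-1$, are started from zero at the beginning of the window. Their outputs are sampled and held with step $2^{-3s\kappa}$, which gives row vectors $\hat F_{Q,\alpha}(\tau)$. The local model and the cost of $Q$ are
\begin{align}
\hat h_Q(\tau,\vt)&=\sum_{|\alpha|_1\le s-1}\frac{(\lambda-\lambda_Q)^\alpha}{\alpha!}\,\hat F_{Q,\alpha}(\tau)\col(\theta,1),\label{eq:local}\\
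J(Q)&=\min_{\vt\in Q}\Big(\int_I\hat h_Q(\tau,\vt)^2\,d\tau-2\int_I\hat h_Q(\tau,\vt)\,dY\Big).\label{eq:cost}
\end{align}
The cell with the larger cost loses. In a tie, the cell from the first list loses.

\emph{Timing and outputs.} We reserve $2P^p$ windows for each match and leave the unused ones idle. The schedule is then deterministic, and all windows have integer endpoints. Round $j$ takes $4dP^p\ell\le T/(k+j)^2$ units of time, so all the rounds fit into the epoch.

For $t\in[2T,4T)$, the estimate $\hat\vt(t)$ is the center of the last box of the epoch $[T,2T)$. For $t<8$ it is the center of $\Omega$. The state estimate is
\begin{equation}\label{eq:state}
\hat x=By+\col(0,\hat z),\qquad
\dot{\hat z}=\Lambda\hat z+G\big(ABy+f(t,\hat\vt(t))\big),\qquad \hat z(0)=0.
\end{equation}

The function \eqref{eq:local} is a linear combination of $D=(m+1)\binom{p+s-1}{p}$ step signals. Thus \eqref{eq:cost} is determined by their Gram matrix and their integrals against $dY$. These integrals are finite sums of increments of $Y$. A match stores only the box and one position in each list. The observer therefore has $O(D(n+D)+p)$ states, and $\hat\vt$ is a $2$-copy estimator. A third copy is used in \eqref{eq:state}. None of $K$, $L$, $\beta$, $\Delta$, $\eps$ enters the design.

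\subsection{Asymptotic properties of the observer}

For $0<\eps\le1$ let
\begin{equation}\label{eq:H}
H(\eps)=\sup_{\eps/(12d)\le x\le1}
\Big(1+x\Big(\frac{K}{\beta(x)}\Big)^{1/s}\Big)^p\Big(1+\frac{\sigma^2K^2}{\beta(x)^2}\Big).
\end{equation}

\begin{theorem}\label{thm:upper}
There are a constant $C$ and a random time $t_*\ge128$, with $\Prob(t_*>t)\le C/t$ for all $t>0$ and with $t_*=128$ if $\sigma=0$, such that the following holds almost surely.

Let $t\ge t_*$, and let Assumptions~\ref{as:smooth} and~\ref{as:pe} hold at time $t$ with $K\le t$ and $L\le\ln^2t$. If $\eps\in(0,1]$ satisfies
\begin{equation}\label{eq:cond}
\beta\big(\eps/(12d)\big)\ge C\Delta,\qquad t\ge C\,H(\eps)\ln^4(t/\eps),
\end{equation}
then $\dist(\hat\vt(t),\E)\le\eps$.

If $f(\cdot,\vt)=f(\cdot,\vt^*)$ for all $\vt\in\E$, then at every time $t$ at which Assumption~\ref{as:smooth} holds,
\begin{equation}\label{eq:xerr}
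\|\hat x(t)-x(t)\|\le C\Big(K\sup_{t/2\le\tau\le t}\dist(\hat\vt(\tau),\E)+\Delta+Ke^{-\mu t/2}\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:rates}
Suppose that both assumptions hold for all $t\ge t_1$ with fixed $K,L,\beta$. Then, almost surely,
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\dist(\hat\vt(t),\E)\le12d\,\beta^{-1}(C\Delta).
\end{equation}
If $\beta(x)=c_0x^a$ with $a\ge1$, there is a constant $C'$, depending only on $B,p,m,s,a,\sigma,K,L,c_0,t_1$, such that for $0<\eps\le1/2$ with $\eps\ge C'\Delta^{1/a}$,
\begin{equation}\label{eq:settle}
\dist(\hat\vt(t),\E)\le\eps\quad\text{for all }\ t\ge\max\{t_*,\ C'H_a(\eps)\ln^4(1/\eps)\}.
\end{equation}
\end{corollary}

By Lemma~\ref{lem:source}, the bounds \eqref{eq:limsup} and \eqref{eq:xerr} give both conclusions of the main theorem of \cite{TSNL} for the present observer. The extra hypothesis for \eqref{eq:xerr} corresponds to the condition $\E=\E_0$ used there. When $\Delta=0$ the convergence is exact, whatever the value of $\sigma$.

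For a power modulus, \eqref{eq:settle} gives $\dist(\hat\vt(t),\E)=O(\Delta^{1/a}+\eps_t)$ almost surely, where
\[
\eps_t=\begin{cases}
(t^{-1}\ln^4t)^{1/(2a+p(a/s-1)_+)},&\sigma>0,\\
(t^{-1}\ln^4t)^{s/(p(a-s))},&\sigma=0,\ a>s,\\
\exp(-c\,t^{1/4})\ \text{ for some }c>0,&\sigma=0,\ a\le s.
\end{cases}
\]
The next theorem shows that the floor $\Delta^{1/a}$ and the time $H_a$ are both needed.

\begin{theorem}\label{thm:lower}
Let $a\ge1$ be an integer or a real number greater than $s$, and let $\sigma,\Delta\ge0$. There are $K,c_0,c>0$ depending only on $p,m,s,a$, and $\eps_0>0$ depending also on $\sigma$, with the following property. Let $0<\eps\le\eps_0$, $q\ge1$, $t\ge1$, and suppose that
\[
\eps\le c\,\Delta^{1/a}\qquad\text{or}\qquad t\le c\,H_a(\eps)/q .
\]
Then for every $q$-copy estimator there is a system \eqref{eq:plant} with $n=1$ and $\E=\{\vt^*\}$ such that
\[
\Prob\big(|\hat\vt(t)-\vt^*|>\eps\big)\ge1/5 .
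\]
This system satisfies both assumptions at all times, with the constant $K$, with $L=2$ and with $\beta(x)=c_0x^a$. If $a\le s$ or $\eps\le c\Delta^{1/a}$, the conclusion also holds for estimators with unrestricted access to the model.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} is pathwise, so $K$ may be random and may grow with $t$. This matters when $\sigma>0$ and the nonlinearity depends on $y$. In that case, growth of $K$ like a power of $\ln t$ changes only the power of the logarithm in $\eps_t$. One may also replace $\sigma$ by any upper bound in both \eqref{eq:nu} and \eqref{eq:H}; the proof is the same.
\end{remark}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:upper}}

There are three parts. The first controls the noise in all duels. The second shows that a cell meeting $\E$ can lose only to a cell close to $\E$. The third follows the box through an epoch.

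\emph{Part 1.} We use the self-normalized inequality of \cite{PKL,APS} in the following form.

\begin{lemma}\label{lem:mart}
Let $v$ be an adapted, right-continuous, locally bounded vector process, and let $I$ be a deterministic bounded interval. Put $V=\int_Ivv^Td\tau$ and $S=\int_Iv\,dW$. For deterministic $\varrho,x>0$, with probability at least $1-e^{-x}$, all vectors $\gamma$ satisfy
\begin{equation}\label{eq:mart}
(\gamma^TS)^2\le\big(\gamma^TV\gamma+\varrho^2\|\gamma\|^2\big)\big(2x+\ln\det(\mathrm{Id}+\varrho^{-2}V)\big).
\end{equation}
\end{lemma}

In each duel let $v(\tau)\in\R^{2D}$ collect the entries of the rows $\hat F_{Q,\alpha}(\tau)$ for both cells. In idle windows let $v=0$. The cells are chosen before the window starts, so $v$ is adapted. Apply Lemma~\ref{lem:mart} with
\[
\varrho=(R/P)^s,\qquad x=\kappa^2 .
\]
Call an epoch bad if $\sigma>0$ and \eqref{eq:mart} fails in one of its duels. Epoch $k$ has at most $2^k$ windows, so it is bad with probability at most $2^ke^{-k^2}$. Let $t_*$ be the supremum of $128$ and the numbers $2^{k+2}$ over bad epochs $k$. Then $\Prob(t_*>t)\le C/t$.

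Now fix $t\ge t_*$ as in the theorem, and choose $T=2^k$ with $2T\le t<4T$. The epoch $[T,2T)$ is not bad and lies in $[t/4,t]$. Also $K\le4T$, and $L\le\ln^2t\le k^2$ because $t\ge128$.

\emph{Part 2.} The following lemma applies to each executed round of this epoch.

\begin{lemma}\label{lem:duel}
If a cell $Q$ that meets $\E$ loses a duel to a cell $Q'$, then $Q'$ contains a point $\vt'$ with
\[
\beta(\dist(\vt',\E))\le C_1\big(\Delta+K\nu(P)\big).
\]
\end{lemma}

\begin{proof}
Since $R\ge2^{-j}$ and $P\le T$, we have $\varrho\ge2^{-s\kappa}$. Since $\ell\ge\kappa^2$ and $T\ge\kappa^4$, it follows that
\begin{equation}\label{eq:small}
2^{-s\kappa}+e^{-\mu\ell}+e^{-\mu T/2}\le C\varrho .
\end{equation}

By Assumption~\ref{as:smooth}, the signals $\F[F_\alpha(\cdot,\lambda)]$ are bounded, Lipschitz in $\lambda$ and $1/3$-H\"older in time, with constants $CK$. They are the derivatives in $\lambda$ of $\F[F_0(\cdot,\lambda)]$. On $I$, the restart of a filter causes an error of at most $CKe^{-\mu\ell}$, and the sampling causes an error of at most $CK2^{-s\kappa}$.

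The sides of every box in the round are at most $2R$; this purely geometric fact is checked at the start of Part~3. Hence $|\lambda-\lambda_Q|\le R/P$ on $Q$. Taylor's formula and \eqref{eq:small} give
\begin{equation}\label{eq:taylor}
|\hat h_Q(\tau,\vt)-h(\tau,\vt)|\le CK\varrho\qquad(\tau\in I,\ \vt\in Q),
\end{equation}
and the same holds for $Q'$.

Take $\vt^\circ\in Q\cap\E$, and let $\vt'$ attain the minimum in $J(Q')$. By Lemma~\ref{lem:red}, \eqref{eq:small} and \eqref{eq:taylor}, on $I$ we have
\[
dY=\big(\hat h_Q(\tau,\vt^\circ)+\rho(\tau)\big)d\tau+\sigma\,dW,\qquad |\rho|\le\bar\rho:=C(\Delta+K\varrho).
\]
Put $e(\tau)=\hat h_{Q'}(\tau,\vt')-\hat h_Q(\tau,\vt^\circ)$ and $X^2=\int_Ie^2d\tau$. By \eqref{eq:local}, $e=\gamma^Tv$ for a vector $\gamma$ with $\|\gamma\|\le C$.

We have $J(Q')\le J(Q)$, and $J(Q)$ is at most the value of the expression in \eqref{eq:cost} at $\vt^\circ$. Expanding this inequality gives
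\[
X^2\le2\int_Ie\rho\,d\tau+2\sigma\gamma^TS .
\]
Further, $\|v\|\le CK\le CT$ and $\ell\le T$, so $\ln\det(\mathrm{Id}+\varrho^{-2}V)\le C\kappa$. If $\sigma>0$, inequality \eqref{eq:mart} holds for all vectors simultaneously, and hence for our data-dependent $\gamma$. In all cases, therefore,
\[
X^2\le2X\sqrt\ell\,\bar\rho+C\sigma\kappa(X+\varrho).
\]
Considering $X\le\varrho$ and $X>\varrho$ separately, we get $X\le\varrho+2\sqrt\ell\,\bar\rho+C\sigma\kappa$. Since $\ell\ge\kappa^2N/(2P^p)$ and $K\ge1$,
\[
\rms_I(e)\le C\big(\Delta+K\nu(P)\big).
\]
By \eqref{eq:taylor} and the bound on $\eta(\cdot,\vt^\circ)$ in Lemma~\ref{lem:red}, $|\eta(\cdot,\vt')-e|\le CK\varrho$ on $I$. Thus $\rms_I\eta(\cdot,\vt')$ obeys a bound of the same form.

Finally, $L\le k^2\le\ell$, so disjoint intervals of length $L$ cover at least half of $I$. Assumption~\ref{as:pe} gives
\[
\beta(\dist(\vt',\E))\le\sqrt2\,\rms_I\eta(\cdot,\vt')+Ke^{-\mu T/2},
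\]
and \eqref{eq:small} completes the proof.
\end{proof}

\emph{Part 3.} Suppose that the sides of the box are at most $R$ when a round starts. During the round each side is halved once and is increased $d$ times by at most $2\delta$. So the sides never exceed $R+2d\delta\le2R$, and at the end they are at most $R/2+2d\delta=3R/4$. By induction, the sides are at most $R_j$ after $j$ rounds, whatever the outcomes of the duels.

Next suppose that in some round
\begin{equation}\label{eq:success}
C_1\big(\Delta+K\nu(P)\big)<\beta(\delta).
\end{equation}
We claim that if the box meets $\E$ before a match of this round, then it meets $\E$ after the match. This is clear if the surviving half meets $\E$. Otherwise a cell of the discarded half meets $\E$. Every cell of that half has lost to a cell of the surviving half. By Lemma~\ref{lem:duel} and \eqref{eq:success}, the surviving half contains a point at distance less than $\delta$ from $\E$. Its enlargement therefore contains a point of $\E$, and this point lies in $\Omega$. The claim follows.

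We now show that each round with $R>2\eps/3$ is executed and satisfies \eqref{eq:success}. For such a round, $\eps/(12d)<\delta\le1$ and $\kappa\le C\ln(t/\eps)$. Put
\[
\omega=\frac{\beta(\delta)}{4C_1K},\qquad P_0=\lceil R\,\omega^{-1/s}\rceil .
\]
By \eqref{eq:H} with $x=\delta$, we have $P_0^p\max\{1,\sigma^2/\omega^2\}\le C_2H(\eps)$. If the constant in \eqref{eq:cond} is large enough, then
\[
N\ge C_2H(\eps),\qquad C_1\Delta\le\beta(\delta)/4 .
\]
In particular $N\ge P_0^p\ge1$, so the round is executed and $P_0$ is admissible in \eqref{eq:nu}. Both terms of $\nu(P_0)$ are at most $\omega$. Hence $C_1K\nu(P)\le\beta(\delta)/2$, and \eqref{eq:success} holds.

Let $j$ be the first index with $R_j\le2\eps/3$. The initial box $\Omega$ meets $\E$. So the box obtained after $j$ rounds meets $\E$ and has sides at most $R_j$. All later enlargements add up to at most $\sum_{i\ge j}R_i/8=R_j/2$. Consequently $\dist(\hat\vt(t),\E)\le3R_j/2\le\eps$.

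It remains to prove \eqref{eq:xerr}. By \eqref{eq:state} and equation \eqref{eq:z} of the Appendix, $\hat x-x=\col(0,\tilde z)$, where
\[
\dot{\tilde z}=\Lambda\tilde z+G\big(f(\tau,\hat\vt(\tau))-f(\tau,\vt^*)-\xi\big),\qquad \|\tilde z(0)\|\le CK .
\]
If $f(\cdot,\vt)=f(\cdot,\vt^*)$ on $\E$, the input has norm at most $C(K\dist(\hat\vt(\tau),\E)+\Delta)$. The distance never exceeds $1$. Splitting the variation-of-constants integral at $t/2$ gives \eqref{eq:xerr}. \qed

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For fixed $\eps\in(0,1]$ with $\eps>12d\,\beta^{-1}(C\Delta)$, all conditions of Theorem~\ref{thm:upper} hold for large $t$. Since distances in $\Omega$ are at most $1$, this proves \eqref{eq:limsup}.

If $\beta(x)=c_0x^a$, then $H(\eps)=O(H_a(\eps))$, because $x^{1-a/s}=O(\eps^{-(a/s-1)_+})$ on the range in \eqref{eq:H}. Moreover $\ln H_a(\eps)=O(\ln(1/\eps))$, and $t/\ln^4(t/\eps)$ is increasing for $t\ge128$. So, for $C'$ large enough, all conditions of the theorem hold at the times listed in \eqref{eq:settle}.
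\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use two standard facts. First, for $\sigma>0$ and deterministic $h_0,h_1$, the Kullback--Leibler divergence between the laws of $dy=h_i\,d\tau+\sigma\,dW$, $i=0,1$, is $\int(h_0-h_1)^2d\tau/(2\sigma^2)$. Second, the total variation distance satisfies Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ \cite{Tsy}.

Take $n=1$, $A=0$ and $x(0)=0$, so that $Y=y$ and $h=f$. Fix nonzero smooth $1$-periodic functions $v_1,\dots,v_d$ with $|v_i|\le1$, whose supports modulo $1$ are disjoint and lie in $(1/2,1)$. Throughout, $\eps_0$ is sufficiently small.

\emph{Part 1: the floor, and the case $a\le s$.} Let
\[
f(\tau,\vt)=\sum_{i=1}^p\lambda_i^a\,v_i(\tau)+\sum_{i=1}^m\theta_i\,v_{p+i}(\tau).
\]
Assumption~\ref{as:smooth} holds because $a$ is an integer or $a>s$. We have $|x^a-x'^a|\ge|x-x'|^a$ for $x,x'\ge0$. Hence, for every true value, $\E$ is a single point and Assumption~\ref{as:pe} holds with $L=2$ and $\beta(x)=c_0x^a$.

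Compare the true values $0$ and $3\eps e_1$. No estimate is within $\eps$ of both. If $(3\eps)^a\le\Delta$, the first value with $\xi=(3\eps)^av_1$ gives the same output as the second with $\xi=0$. One of the two error probabilities is then at least $1/2$.

Now let $a\le s$ and $1\le t\le cH_a(\eps)$ with $c\le3^{-2a}/2$. Then $\sigma^2\eps^{-2a}\ge1$, and so $t\le\sigma^2(3\eps)^{-2a}$. With $\xi=0$, the two output laws on $[0,t]$ satisfy $\mathrm{KL}\le1/2$ and $\mathrm{TV}\le1/2$. One of the error probabilities is at least $1/4$. Neither argument restricts access to the model.

\emph{Part 2: a family of models for $a>s$.} Suppose that $t\le cH_a(\eps)/q$, and take $\xi=0$. Put
\[
r=\eps^{a/s},\qquad n_0=\lceil1/r\rceil,\qquad M=\lfloor\eps/(3r)\rfloor^p\ge6^{-p}\eps^{-p(a/s-1)} .
\]
Choose $M$ disjoint closed cubes of half-side $r$ in $[0,\eps]^p$, and $M$ more in $[4\eps,5\eps]^p$. Denote their centers by $\lambda^1,\dots,\lambda^{2M}$. Let
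\[
\chi(z)=\prod_{i=1}^p(1-|z_i|^s)_+^s .
\]
The derivatives of $\chi$ up to order $s-1$ are Lipschitz, and $1-\chi(z)\ge|z|^s$ for $|z|\le1$.

In each unit interval $[j,j+1]\subset[0,\lceil t\rceil]$, divide the first half into $n_0$ equal slots. For $l=0,1,\dots,2M$, let $w_l(\tau)=\pm\sin(2\pi n_0\tau)$ on each slot, with independent fair signs for all slots and all $l$. Let $w_l=0$ on the second halves, and extend $w_l$ with period $\lceil t\rceil$. The signs are independent of $W$. Each $w_l$ is Lipschitz with constant $2\pi n_0$, and $\int_j^{j+1}w_l^2=1/4$. Define
\[
f(\tau,\vt)=\sum_{i=1}^p(\lambda_i-5\eps)_+^a\,v_i(\tau)+\sum_{i=1}^m\theta_i\,v_{p+i}(\tau)
+\eps^a\sum_{l=1}^{2M}\chi\Big(\frac{\lambda-\lambda^l}{r}\Big)w_l(\tau).
\]
Since $\eps^a=r^s$, the $\lambda$-derivatives of the last term up to order $s-1$ are $O(r)$. Their Lipschitz constants are $O(1)$ in $\lambda$ and $O(rn_0)=O(1)$ in $\tau$. So Assumption~\ref{as:smooth} holds with $K$ independent of $\eps$ and of the signs.

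Let the true value be $\vt^*=(\lambda^l,0)$, so that $f(\cdot,\vt^*)=\eps^aw_l$. Call the signs \emph{separating} if, in every unit interval, each $w_{l'}$ with $l'\notin\{0,l\}$ has the sign opposite to that of $w_l$ in at least $n_0/4$ slots. By Hoeffding's inequality, this fails with probability at most $2M\lceil t\rceil e^{-n_0/8}$. This is at most $1/20$ for $\eps\le\eps_0$, since $M$ and $t$ are bounded by powers of $1/\eps$.

Suppose that the signs are separating, and consider a unit interval $[j,j+1]$. The integral of $\eta^2$ over its first half can be bounded as follows.
\begin{itemize}
\item If $\lambda$ is in cube $l$, it is at least $\frac14\eps^{2a}(|\lambda-\lambda^l|/r)^{2s}\ge\frac14|\lambda-\lambda^l|^{2a}$.
\item If $\lambda$ is in another cube, the slots with opposite signs contribute at least $\eps^{2a}/16$.
\item If $\lambda$ is in no cube, it equals $\eps^{2a}/4$.
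\end{itemize}
The integral over the second half is at least a constant times $\max_i(\lambda_i-5\eps)_+^{2a}+|\theta|^2$. Also $|\lambda-\lambda^l|\le5\eps+\max_i(\lambda_i-5\eps)_+$ and $|\theta|\le1$. Thus $\int_j^{j+1}\eta^2\ge2c_0^2|\vt-\vt^*|^{2a}$ for a suitable $c_0>0$. Hence $\E=\{\vt^*\}$, and Assumption~\ref{as:pe} holds with $L=2$.

\emph{Part 3: change of measure.} Say that the estimator \emph{visits} a cube during a unit interval if one of its chosen points lies in that cube. We may tell it all the signs of the visited cubes on that interval, since they determine everything its copies show. We may also let it observe up to time $\lceil t\rceil$.

For $l=0,\dots,2M$, let $\Prob_l$ be the law of its observations when the signs are random and $dy=\eps^aw_l\,d\tau+\sigma\,dW$. The law $\Prob_0$ is auxiliary, as $w_0$ belongs to no cube. Let $N_l$ be the expected number of intervals in which cube $l$ is visited under $\Prob_0$. Then $\sum_{l\ge1}N_l\le q\lceil t\rceil\le2qt$.

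Fix $l\ge1$ and condition on the observations before a given unit interval. If cube $l$ is not visited in it, the new observations have the same law under $\Prob_0$ and $\Prob_l$. Indeed, in both cases the output is driven by fresh fair signs that are independent of all revealed signs. The two laws can thus be coupled until the first visit to cube $l$, which gives
\[
\mathrm{TV}(\Prob_0,\Prob_l)\le N_l .
\]
If cube $l$ is visited, the revealed signs still have the same law in both cases. Let $\sigma>0$ and condition on these signs. By convexity, the divergence between the laws of the output increments is at most
\[
\frac{\eps^{2a}}{2\sigma^2}\ \mathbb E_{w_0}\int_j^{j+1}(w_0-w_l)^2d\tau=\frac{\eps^{2a}}{4\sigma^2}.
\]
The chain rule gives $\mathrm{KL}(\Prob_0\|\Prob_l)\le N_l\eps^{2a}/(4\sigma^2)$. Combining the two bounds, for every $\sigma\ge0$,
\begin{equation}\label{eq:tv}
N_l\le\tfrac14\max\{1,\sigma^2\eps^{-2a}\}\quad\Longrightarrow\quad\mathrm{TV}(\Prob_0,\Prob_l)\le\tfrac14 .
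\end{equation}

Either the event $\{\hat\lambda_1(t)\ge5\eps/2\}$ or its complement has $\Prob_0$-probability at least $1/2$. On that event the estimate is more than $\eps$ away from all centers in one of the two groups. This group contains a cube $l$ with $N_l\le2qt/M$. If $c\le6^{-p}/16$, then $l$ satisfies the hypothesis of \eqref{eq:tv}. So, under $\Prob_l$, the error exceeds $\eps$ with probability at least $1/4$.

The signs fail to be separating with probability at most $1/20$. Hence, for some fixed separating choice of signs, the error probability is at least $1/5$. This choice defines the required system. \qed

\section{Discussion}\label{sec:disc}

\subsection{Choice of parametrization}

The two theorems give a worst-case answer to the question raised in \cite{TSNL}. Suppose that a component of $\lambda$ can be moved into $\theta$ while preserving the form \eqref{eq:plant}. This does not change $\eta$, $\E$ or $a$, and it divides $H_a(\eps)$ by $\eps^{-(a/s-1)_+}$. The gain is a power of $1/\eps$ when $a>s$. When $a\le s$, only the constants change. In that case, for integer $a$, two model copies achieve the time that even an off-line estimator needs, up to logarithms.

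\subsection{Limitations}

The observer is hybrid and time-varying, unlike that of \cite{TSNL}. Its sampling step tends to zero, and we claim no robustness to additive noise in the measurement of $y$. If $\E$ has more than one point, the estimate may move between different parts of $\E$ in successive epochs. Each duel requires minimizing a polynomial of fixed degree over a box, which is a convex quadratic problem when $s=1$. We have not counted the cost of this step. The constants depend on $m$ and may grow rapidly with $p$.

Theorem~\ref{thm:lower} concerns the worst model in a class, so a particular model may be easier. It does not cover non-integer $a<s$. For $a>s$, its time bound does not cover estimators that move $\lambda$ continuously, such as the observer of \cite{TSNL}. The power of the logarithm in \eqref{eq:settle} is not claimed to be optimal.

\section{Examples}

Consider the two-dimensional example with a squared parameter from \cite{TSNL}, now with noise of any intensity $\sigma$. Before rescaling, $B=\col(1,1)$, $\lambda\in[0.1,1]$, $\theta\in[0,1]$, and
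\[
f(\tau,\vt)=B\big(\theta+\sin(z\cos\tau)+e^{z\sin\tau}\big),\qquad z=(\lambda-0.45)^2 .
\]
Assumption~\ref{as:smooth} holds for every $s$. Since $GB=0$, the function $h$ is the scalar factor of $B$ in this formula. Let $\mathcal I_0,\mathcal I_1$ be the modified Bessel functions. The mean of $\eta$ over a period is $\theta-\theta^*+\mathcal I_0(z)-\mathcal I_0(z^*)$, and its Fourier coefficient at $\sin\tau$ is $2(\mathcal I_1(z)-\mathcal I_1(z^*))$. As $\mathcal I_1'\ge1/2$, the root mean square of $\eta$ over a period is at least a constant times $|z-z^*|+|\theta-\theta^*|$.

Let $\Delta=0$ and $\sigma>0$. For $\lambda^*=0.7$ we have $\E=\{0.2,0.7\}\times\{\theta^*\}$ and $a=1$. The observer with $s=1$ approaches $\E$ at the rate $O(t^{-1/2}\ln^2t)$. For $\lambda^*=0.45$ the two points merge, the sensitivity to $\lambda$ vanishes, and $a=2$. The guaranteed rate is $O(t^{-1/5}\ln^{4/5}t)$ with $s=1$ and $O(t^{-1/4}\ln t)$ with $s=2$.

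Power moduli arise more generally. Suppose that $F_0(\tau,\lambda)$ is periodic in $\tau$, with a period independent of $\lambda$. Suppose also that it extends holomorphically in $\lambda$ to a fixed complex neighborhood of $[0,1]^p$, where it is bounded and uniformly Lipschitz in $\tau$. Cauchy's estimates give Assumption~\ref{as:smooth} for every $s$. The function $\eta$ is the sum of a periodic part and a transient $e_1^Te^{\Lambda\tau}v$. The mean square $\Phi(\vt)$ of the periodic part is real analytic, and its zero set in $\Omega$ is $\E$. By the \L ojasiewicz inequality \cite{BM}, $\Phi\ge c_0^2\dist(\cdot,\E)^{2a}$ on $\Omega$ for some $c_0>0$ and $a\ge1$. So Assumption~\ref{as:pe} holds automatically, for $K$ large enough. Any choice $s\ge a$ then gives the settling time $1+\sigma^2\eps^{-2a}$, up to logarithms.

\section{Conclusion}

For the systems \eqref{eq:plant}, under smoothness and excitation assumptions implied by those of \cite{TSNL}, an observer of fixed order reaches every accuracy above the perturbation floor in an explicit time. For a power modulus with integer $a$ or $a>s$, this time is optimal in the worst case, up to logarithms, among $q$-copy estimators with fixed $q$. Removing the logarithms and treating measurement noise are left open.

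\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:source}]
In \cite{TSNL}, the passivity assumption makes the polynomial of $B$ Hurwitz. The functions $\varphi$ and $g$ are bounded, Lipschitz in $\lambda$, and have bounded time derivatives along the trajectory. This gives Assumption~\ref{as:smooth} with $s=1$. It also makes $\eta(\cdot,\vt)$ Lipschitz in time, with a constant $K'>0$ independent of $\vt\in\Omega$.

Let $\E'\subset\R^d$ be defined like $\E$, but without the constraint $\vt\in\Omega$. Condition A2 of \cite{TSNL} provides $L>0$ and $\beta_0\in\mathcal K_\infty$ such that every sufficiently late interval $I$ of length $L$ contains a point where
\[
|\eta(\cdot,\vt)|\ge\omega:=\beta_0(\dist(\vt,\E')).
\]
Then $|\eta|\ge\omega/2$ on a subinterval of $I$ of length $\min\{L/2,\omega/(2K')\}$. So $\rms_I\eta$ is bounded below by an increasing function of $\dist(\vt,\E')$ that is positive away from zero.

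The set $\E'$ is closed, because $\eta(\tau,\cdot)$ is continuous and a finite-dimensional space of functions is closed under pointwise limits. By compactness, for each $x>0$ the function $\dist(\cdot,\E')$ is bounded away from zero on $\{\vt\in\Omega:\dist(\vt,\E)\ge x\}$. Hence $\rms_I\eta$ is bounded below by a nondecreasing function of $\dist(\vt,\E)$ that is positive on $(0,1]$. On $[0,1]$, such a function has a minorant $\beta\in\mathcal K_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:red}]
Put $z=Gx$, so that $x=By+\col(0,z)$. We have $A\col(0,z)=\col(z,0)$, $G\col(z,0)=\Lambda z$ and $GB=0$. With $F=ABy+f(\cdot,\vt^*)+\xi$, system \eqref{eq:plant} becomes
\begin{equation}\label{eq:z}
\dot z=\Lambda z+GF,\qquad dy=(z_1+e_1^TF)\,d\tau+\sigma\,dW .
\end{equation}
Solving the first equation and substituting into the second gives the formula for $dY$, with
\[
\zeta=\F[\xi]+e_1^Te^{\Lambda\tau}Gx(0).
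\]
The bound on $\zeta$ follows.

For $\vt\in\E$, the function $\eta(\cdot,\vt)$ belongs to the finite-dimensional space of analytic functions $\phi(\tau)=e_1^Te^{\Lambda\tau}v$. On this space $\sup_{[0,1]}|\phi|$ and $\sup_{\tau\ge0}e^{\mu\tau}|\phi(\tau)|$ are both norms, so they are equivalent. For $\phi=\eta(\cdot,\vt)$ the first is at most $CK$ by Assumption~\ref{as:smooth}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
A stochastic exponential is a supermartingale. Hence
\[
\mathbb E\exp\big(\gamma^TS-\tfrac12\gamma^TV\gamma\big)\le1
\]
for each fixed $\gamma$. Integrating in $\gamma$ against the centered Gaussian law with covariance $\varrho^{-2}\mathrm{Id}$ gives
\[
\mathbb E\Big[\det(\mathrm{Id}+\varrho^{-2}V)^{-1/2}\exp\big(\tfrac12S^T(V+\varrho^2\mathrm{Id})^{-1}S\big)\Big]\le1 .
\]
By Markov's inequality, with probability at least $1-e^{-x}$,
\[
S^T(V+\varrho^2\mathrm{Id})^{-1}S\le2x+\ln\det(\mathrm{Id}+\varrho^{-2}V).
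\]
The Cauchy--Schwarz inequality now gives \eqref{eq:mart} for all $\gamma$.
\end{proof}

\end{document}
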